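# Causal Graphs for Difference-in-Differences: A Complete Criterion and an Undecidability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal graphs can justify a Difference-in-Differences (DiD) analysis, but a failed graphical argument leaves open whether another argument identifies the effect. We determine how far graphical reasoning can go in staggered designs with one additive fixed effect, time-varying covariates and arbitrary further hidden confounders. If one unobservable may affect the fixed effect, all covariates and all treatments, a polynomial-time procedure decides whether a group-time effect is identified by any functional of the data. It finds identified effects for which no Δ-SWIG delivers conditional parallel trends. If this unobservable is split into two independent parts, identification becomes undecidable, even with a single adoption date, no feedback and full overlap. General DiD graphs therefore have no complete counterpart of the ID algorithm or the do-calculus.

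## 1 Introduction

Without functional form assumptions, identification in causal graphs is a solved problem. The ID algorithm either returns a formula for the effect or certifies that none exists, and the three rules of the do-calculus derive every identified effect (Shpitser & Pearl, 2006; Huang & Valtorta, 2006). Difference-in-Differences (DiD) falls outside this theory because it adds one assumption: the same unobserved term enters every untreated outcome additively.

Knaus and Pfleiderer (2026) bring this assumption into the graph. Their Δ-SWIGs add outcome differences to Single World Intervention Graphs, so that $d$-separation yields conditional parallel trends (CPT). This gives sufficient conditions for one family of estimands. They name further variable categories and restrictions on the unobservables as next steps. The natural goal of this program is a DiD version of the ID algorithm, which reads any graph and says whether the effect is identified.

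This paper shows that the two steps have opposite outcomes.

1. **Further hidden variables can be handled completely.** Keep an unrestricted time-invariant confounder $U$, and allow any other hidden common causes of outcomes, covariates and treatments. Theorem 1 gives a necessary and sufficient criterion for identification that runs in polynomial time.
2. **Restrictions on the unobservables cannot.** Replace $U$ by two independent confounders, each affecting some of the covariates. Theorem 2 shows that identification is then undecidable. No sound system of mechanically checkable rules derives all identified effects.

A three-period example shows what $d$-separation misses. Treatment $D$ is adopted in period 2, $\alpha$ is the fixed effect, and $U,L_0,L_1,L_2$ are unobserved. With indices modulo 3, the edges are

$$
U\to \alpha,\,D,\,X_0,\,X_1,\,X_2,\qquad \alpha\to Y_t\leftarrow X_t,\qquad Y_t\leftarrow L_t\to X_{t+1},\qquad D\to Y_2. \tag{1}
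$$

Consider any difference $\Delta=Y_{t+1}(0)-Y_t(0)$. Omitting $X_{t+1}$ leaves $D\leftarrow U\to X_{t+1}\to\Delta$ open. Controlling for it opens $D\leftarrow U\to X_{t+1}\leftarrow L_t\to\Delta$. Thus every base period and every adjustment set fails. Nevertheless, the effect is identified under overlap alone, because the three periods correct one another in a cycle. With one confounder, such cycles are the only source of identification. With two, they can simulate a computer.

Section 2 sets up the model. Sections 3 and 4 treat unrestricted and restricted unobservables. Section 5 draws practical lessons, and Section 6 concludes. The proofs of both theorems are in the Appendix.

### 1.1 Related Literature

The first related strand studies structural justifications of DiD. The closest work is Knaus and Pfleiderer (2026), whose outcome model we use. Ghanem et al. (2022) characterize parallel trends through selection mechanisms, and Renson et al. (2025) give necessary graphical conditions in two periods. Rodrigues and Hatfield (2026) select DiD controls graphically. Caetano et al. (2026) and Dukes et al. (2026) obtain identification with covariates that respond to treatment, and Zhang et al. (2021) exploit equality constraints in linear models. These results concern particular assumptions or estimands. Ours concern identification by any functional.

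The second strand studies the limits of identification theory. Tikka et al. (2019) prove NP-hardness under context-specific independencies. Kivva et al. (2026) show that the do-calculus is incomplete for a generalized identification problem. Li (2023) and Kühne and Yashfe (2022) prove that implication between conditional independencies is undecidable, and Li (2024) does so for pairs of Bayesian networks. These undecidability proofs use deterministic relations between variables, which overlap excludes. Theorem 2 concerns a causal effect in a single graph with a single additive term, and its proof does not use their results.

Third, we borrow several ideas. Cycles of independence statements appear in Studený (1992). Our counterexamples use response tables (Balke & Pearl, 1994), parities (Shpitser & Pearl, 2006) and small perturbations of latent variable models (Evans, 2018). Obtaining undecidability from two commuting free structures goes back to Mihailova (1958), and running a deterministic machine in both directions to Post (1947).

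## 2 Preliminaries

### 2.1 DiD Graphs

There are periods $t=0,\dots,T$ and possible adoption dates $J\subseteq\{1,\dots,T\}$. A *DiD graph* is a finite directed acyclic graph with the following nodes:

- observed covariates $X_v$ for $v\in V$, binary treatments $D_j$ for $j\in J$, and outcomes $Y_t$;
- any number of unobserved nodes without parents;
- an unobserved fixed effect $\alpha$, whose children are exactly the outcomes and which descends from no treatment.

Each treatment points to the next one. $D_j$ is a parent of $Y_t$ if $j\le t$ and is not an ancestor of $Y_t$ otherwise. Covariates may be measured at any time and may be affected by treatments. We maintain the three basic assumptions of Knaus and Pfleiderer (2026).

**Assumption ST:** *(staggered treatment) Treatment is absorbing. The cohort $G\in J\cup\{\infty\}$ is the adoption date.*

**Assumption $R^Y$:** *(no outcome dynamics) Outcomes have no children.*

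**Assumption $R^\alpha$:** *(single world additive separability) Let $A_t\subseteq V$ index the covariate parents of $Y_t$, and let $H_t$ be its unobserved parents other than $\alpha$. Then*

$$
Y_t=\alpha+\gamma_t(X_{A_t},H_t,\varepsilon_t)+\mathbf 1\{G\le t\}\,\tau_t .
$$

The effect $\tau_t$ is any function of $\varepsilon_t$ and the parents of $Y_t$ and $\alpha$. The structural functions are otherwise unrestricted. The errors of $\alpha,Y_0,\dots,Y_T$ may depend on each other arbitrarily, which allows for serial correlation. Apart from this, the errors of all nodes are independent.

Each covariate takes finitely many values, whose number is not prescribed. *Overlap* holds, meaning that every value of $Z=(X,G)$ has positive probability. The variables $\alpha$, $\gamma_t(x,H_t,\varepsilon_t)$ and $\tau_t$ are integrable.

The target is the group-time effect of Callaway and Sant'Anna (2021),

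$$
ATT(g,t)=\mathbb E[Y_t-Y_t(\overline 0)\mid G=g],\qquad g\in J,\ g\le t .
$$

It is *identified* if any two models of the graph with the same distribution of observables give it the same value.

### 2.2 What One Period Reveals

For each period $t$, read the following objects off the graph.

- $S_t$ is the set of covariates that cannot be reached from $H_t$ by a directed path avoiding the treatments.
- $e_t$ is the first date $j$ for which $D_j$ descends from $H_t$, or $\infty$ if there is none.
- The period is *usable* if $A_t\subseteq S_t$ and $e_t>t$.
- The *window* of a usable period is the nonempty interval of cohorts $I_t=\{k\in J\cup\{\infty\}:t<k\le e_t\}$.

For $k\in I_t$, let $S_t^k$ be $S_t$ without the descendants of $D_k$, with $S_t^\infty=S_t$. Note that $A_t\subseteq S_t^k$. Put $\bar\alpha(Z)=\mathbb E[\alpha\mid Z]$ and $\bar\gamma_t(x)=\mathbb E[\gamma_t(x,H_t,\varepsilon_t)]$.

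**Proposition 1** (moment equations). *For every usable $t$ and $k\in I_t$,*

$$
\mathbb E\big[Y_t-\bar\alpha(Z)-\bar\gamma_t(X_{A_t})\mid X_{S_t^k},\,G\ge k\big]=0. \tag{2}
$$

*If in addition $g\le t$ and no covariate in $A_t$ descends from $D_g$, then*

$$
ATT(g,t)=\mathbb E\big[Y_t-\bar\alpha(Z)-\bar\gamma_t(X_{A_t})\mid G=g\big]. \tag{3}
$$

*Proof.* Neither $X_{S_t^k}$ nor the treatments before $k$ descend from $H_t$. They are therefore jointly independent of $(H_t,\varepsilon_t)$. Units with $G\ge k$ are untreated at $t$, which gives (2). The event $\{G=g\}$ is also determined by the treatments before $k$, and $X_{A_t}(\overline 0)=X_{A_t}$ on this event. This gives (3). ∎

Equation (2) is a linear system for $\bar\alpha$ and the $\bar\gamma_t$ with observable coefficients. For two solutions, let $h=\bar\alpha-\bar\alpha'$ and $f_t=\bar\gamma_t'-\bar\gamma_t$. Then

$$
\mathbb E[h(Z)\mid X_{S_t^k},\,G\ge k]=f_t(X_{A_t})\qquad\text{for usable }t\text{ and }k\in I_t. \tag{4}
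$$

The two solutions give the same value in (3) exactly when $\mathbb E[h-f_t\mid G=g]=0$.

## 3 Unrestricted Unobservables

**Assumption $R^U$:** *(unrestricted unobservables) Some unobserved node $U$ is a parent of $\alpha$, of every covariate and of every treatment.*

An edge only permits dependence. The assumption therefore says that the researcher rules out no effect of $U$ on covariates or treatments.

### 3.1 Three Time Periods

In example (1), $A_t=\{t\}$ and $S_t=\{t-1,t\}$. Since $X_t$ belongs to both $S_t$ and $S_{t+1}$, equation (2) implies

$$
\bar\gamma_t(X_t)=\mathbb E\big[\bar\gamma_{t+1}(X_{t+1})-(Y_{t+1}-Y_t)\mid X_t,\,D=0\big].
$$

The difference between two solutions satisfies $f_t=\mathbb E[f_{t+1}\mid X_t,D=0]$. Each $f_t$ is thus an average of the next one with strictly positive weights. Going around the cycle forces all three to equal the same constant. Hence the $\bar\gamma_t$ are known up to a common constant, and unconditional DiD applied to $Y_t-\bar\gamma_t(X_t)$ gives the effect.

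Taken alone, each of these equations is an instrumental variable equation in differences, as in Anderson and Hsiao (1981). Solving it nonparametrically would normally need a completeness condition (Newey & Powell, 2003). The cycle makes that condition unnecessary.

### 3.2 General Procedure

For a set $K$ of usable periods, define its *core* $A_K=\bigcap_{t\in K}A_t$ and its window $I_K=\bigcup_{t\in K}I_t$.

> **Procedure 1: Merging Periods**
>
> 1. Put each usable period in a class of its own.
> 2. For distinct classes, draw $K\to K'$ if some $s\in K'$ satisfies $A_K\subseteq S_s$ and $I_s\cap I_K\ne\varnothing$.
> 3. If there is a directed cycle, merge its classes and return to step 2. Otherwise stop.

A merge can shrink a core and thereby create new arrows. There are at most $T$ merges, so the procedure takes polynomial time.

**Theorem 1** (complete criterion). *Consider a DiD graph satisfying $R^U$, and run Procedure 1 in any order. Then $ATT(g,t)$ is identified if and only if*

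*(i) no covariate parent of $Y_t$ descends from $D_g$, and*

*(ii) period $t$ is usable and its final class contains a period $s<g$.*

*In that case, inserting any solution of (2) into (3) gives $ATT(g,t)$. The two conditions are sufficient also without $R^U$.*

The proof is in Appendix B. Sufficiency repeats the averaging argument of Section 3.1. For necessity, the final classes can be ordered because no cycle remains. We build a martingale along this order and turn it into two models with the same observed distribution.

**Remark 1** (relation to Δ-SWIGs). A cycle of length two between single periods $s<g\le t$ is an ordinary conditional DiD with controls $A_s\cup A_t$. With only two periods, $d$-separation in the Δ-SWIG is therefore complete under $R^U$. Example (1) shows that it is incomplete with three.

**Remark 2** (treatment-covariate feedback). In the graphs of Knaus and Pfleiderer (2026), every $H_t$ is empty. All periods then merge, and condition (i) alone decides. When feedback violates (i), no other functional of the data can replace the missing adjustment set.

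## 4 Restricted Unobservables

Suppose now that one block of covariates depends on $U_1$ and another on an independent $U_2$. Regressions within the first block commute with regressions within the second. A sequence of regressions is then described by two words, one for each block. We use these words as the two stacks of a machine.

### 4.1 Two-Stack Systems

A *two-stack system* has disjoint finite alphabets $\Sigma_1,\Sigma_2$ with bottom letters $o_1,o_2$. Each alphabet carries an asymmetric relation $a\prec b$, read "$b$ may sit on $a$". A bottom letter may sit on nothing.

A *configuration* is a pair of words $(w_1,w_2)$, where $w_i$ starts with $o_i$ and each further letter may sit on its predecessor. The last letter of a word is its *top*. The *height* $|w|$ is the number of letters above the bottom.

The system also has a set of *rules* $r=(a,b,y)$, where $a\prec b$ and $y$ belongs to the other alphabet. The rule links each configuration with tops $a,y$ to the configuration obtained by putting $b$ on $a$. Links are undirected. The *orbit* is the connected component of $(o_1,o_2)$.

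**Lemma 1.** *From a Turing machine one can compute a two-stack system with the following property. If the machine halts on the blank tape, the orbit is finite. Otherwise $\min(|w_1|,|w_2|)$ is unbounded on the orbit.*

### 4.2 From Two-Stack Systems to DiD Graphs

The graph of a system has one adoption date $T$, with treatment $D$. It has a covariate $X_a$ for each letter $a$ and one further covariate $B$. The unobservable $U_i$ points to the covariates of $\Sigma_i$, to $B$, to $D$ and to $\alpha$.

Each covariate and the treatment also have a private unobserved parent $L_v$, their *shock*. In period $t$, the set $H_t$ consists of the shocks of all these variables outside the set $O_t$ in Table 1.

**Table 1: Periods of the graph associated with a two-stack system**

| Period | Covariate parents $A_t$ | Variables $O_t$ sharing no shock with $Y_t$ |
|---|---|---|
| $0$ | $X_{o_1},X_{o_2}$ | $X_{o_1},X_{o_2},D$ |
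| $r$, for each rule $(a,b,y)$ | $X_b,X_y,B$ | $X_a,X_b,X_y,B$ |
| $r'$, for each rule $(a,b,y)$ | $X_a,X_b,X_y$ | $X_a,X_b,X_y,B$ |
| $T$ | none | $D$ |

**Theorem 2** (undecidability). *In the DiD graph obtained from a Turing machine through Lemma 1 and Table 1, $ATT(T,T)$ is identified if and only if the machine does not halt on the blank tape.*

The proof is in Appendix C. Periods $r$ and $r'$ together imply that the function $h$ in (4) satisfies

$$
\mathbb E[h\mid X_a,X_b,X_y]=\mathbb E[h\mid X_b,X_y]\qquad\text{for every rule }(a,b,y). \tag{5}
$$

Each step of the machine then rewrites the unknown part of the selection bias as another iterated average. If the machine runs forever, the averaging becomes arbitrarily deep and this part vanishes. If it halts, the finite orbit yields a counterexample.

These graphs satisfy ST, $R^Y$ and $R^\alpha$ and have no treatment-covariate feedback. Joining $U_1$ and $U_2$ into one node would restore $R^U$.

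**Corollary 1.**

*(a) No algorithm decides identification in DiD graphs.*

*(b) No proof system with finite, mechanically checkable derivations is both sound and complete for identification in DiD graphs.*

*(c) For every computable function $F$ there is a DiD graph, with $n$ nodes say, in which the effect is not identified although it is identified among models whose covariates take at most $F(n)$ values.*

## 5 Practical Considerations

**Do not discard a period because it fails as a base period.** In example (1) both pre-treatment periods fail, yet together they identify the effect. Procedure 1 finds all such combinations under $R^U$.

**Estimate from the moment equations.** Solving (2) and evaluating (3) is an imputation estimator in the spirit of Borusyak et al. (2024). The graph supplies the instruments $S_t^k$ and the comparison groups $I_t$ for each period.

**Interpret a failure of the criterion according to the graph.** Under $R^U$, it means that the graph and overlap do not guarantee identification by any method. Without $R^U$, it is inconclusive, and by Theorem 2 every sound replacement algorithm also misses identified effects. For a given distribution of $(X,G)$, one can still check by linear algebra whether (2) determines (3).

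## 6 Concluding Remarks

Adding a single additive fixed effect to causal graphs makes identification undecidable. A complete and efficient theory survives when the time-invariant confounder is left unrestricted, however many other hidden confounders are present.

The results have three limits. Covariates are finite-valued and outcome dynamics are excluded. The counterexamples built from Lemma A.1 use dependent errors, so serial independence may identify more. Finally, the graphs in Theorem 2 are large and their number of periods grows with the machine. Whether identification is decidable for a fixed number of periods remains open.

## References

Anderson, T. W., & Hsiao, C. (1981). Estimation of dynamic models with error components. *Journal of the American Statistical Association*, 76.

Balke, A., & Pearl, J. (1994). Counterfactual probabilities: Computational methods, bounds and applications. *UAI*.

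Borusyak, K., Jaravel, X., & Spiess, J. (2024). Revisiting event-study designs: Robust and efficient estimation. *Review of Economic Studies*, 91.

Caetano, C., Callaway, B., Payne, S., & Sant'Anna, H. (2026). Difference-in-differences with "bad controls". arXiv:2608.03881.

Callaway, B., & Sant'Anna, P. H. C. (2021). Difference-in-differences with multiple time periods. *Journal of Econometrics*, 225.

Dukes, O., Shahn, Z., Robins, J., & Rotnitzky, A. (2026). Difference-in-differences for heterogeneous effects of general treatment strategies accounting for time-varying covariates. arXiv:2610.22113.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics*, 46.

Ghanem, D., Sant'Anna, P. H. C., & Wüthrich, K. (2022). Selection and parallel trends. arXiv:2203.09001.

Huang, Y., & Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.

Kivva, Y., Novik, A., & Kiyavash, N. (2026). On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.

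Knaus, M. C., & Pfleiderer, H. (2026). Causal graphs for conditional parallel trends. arXiv:2604.12818.

Kühne, L., & Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69.

Li, C. T. (2024). A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107.

Mihailova, K. A. (1958). The occurrence problem for direct products of groups. *Doklady Akademii Nauk SSSR*, 119.

Newey, W. K., & Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica*, 71.

Post, E. L. (1947). Recursive unsolvability of a problem of Thue. *Journal of Symbolic Logic*, 12.

Renson, A., Dukes, O., & Shahn, Z. (2025). Using causal diagrams to assess parallel trends in difference-in-differences studies. arXiv:2505.03526.

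Rodrigues, D., & Hatfield, L. A. (2026). A formal approach to variable selection in difference-in-differences. arXiv:2605.01114.

Shpitser, I., & Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Studený, M. (1992). Conditional independence relations have no finite complete characterization. *Transactions of the 11th Prague Conference*.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Tikka, S., Hyttinen, A., & Karvanen, J. (2019). Identifying causal effects via context-specific independence relations. *NeurIPS*.

Zhang, C., Cinelli, C., Chen, B., & Pearl, J. (2021). Exploiting equality constraints in causal inference. *AISTATS*.

## Appendix A: Tools for Counterexamples

### A.1 From Conditional Means to Observational Equivalence

**Lemma A.1.** *Fix structural equations for all nodes except $\alpha$ and the outcomes, such that overlap holds and covariates ignore their treatment parents. Let $\varphi_{-1}$ be a bounded function of the parents of $\alpha$, and let $\varphi_s$ be a bounded function of $(X_{A_s},H_s)$ for $0\le s\le T$. Write $h_s=\mathbb E[\varphi_s\mid Z]$ and $h=h_{-1}$. If*

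$$
h_s=h\ \text{ on }\{G>s\}\ \text{ for all }s,\qquad \mathbb E[h-h_t\mid G=g]\neq0,
$$

*then $ATT(g,t)$ is not identified.*

*Proof.* Give $\alpha$ and all outcomes the same error $(\kappa,\omega)$, uniform on $\{-1,\dots,T\}\times[0,1]$. For small $|\eta|$, define

$$
\beta_s=\mathbf 1\{s<\kappa\}+\mathbf 1\{s=\kappa,\ \omega\le\tfrac12+\eta\varphi_s\},\qquad -1\le s\le T.
$$

Set $\alpha=\beta_{-1}$ and $\gamma_s=-\beta_s$. Choose $\tau_s$ so that treated outcomes equal zero.

The sequence $\beta$ is a run of ones followed by a run of zeros. The observed outcome vector is nonzero exactly when the first zero is at a position $k\in\{0,\dots,T\}$ with $k<G$. It is then determined by $k$ and $G$. Given $Z$, each such $k$ has probability

$$
\frac{(\frac12+\eta h_{k-1})+(\frac12-\eta h_k)}{T+2}=\frac1{T+2}.
$$

Hence the observed distribution does not depend on $\eta$. However,

$$
ATT(g,t)=-\mathbb E[\beta_{-1}-\beta_t\mid G=g]=\text{const}-\frac{\eta}{T+2}\,\mathbb E[h-h_t\mid G=g]. \qquad∎
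$$

### A.2 Resets and Traces

Fix a law $P$ of $Z$ with full support, with at least two values for each covariate. A *reset* replaces one covariate by a fixed reference value, or replaces $G$ by $G\wedge e=\min(G,e)$ for some $e\in J$. Resets are idempotent and commute. Write $\mathsf R$ for the induced linear map on signed measures, so that $\ker\mathsf R$ is the range of $\mathrm{Id}-\mathsf R$. The identity

$$
\mathrm{Id}-\mathsf R_1\cdots\mathsf R_n=\sum_i(\mathrm{Id}-\mathsf R_i)\,\mathsf R_{i-1}\cdots\mathsf R_1 \tag{A.1}
$$

splits each element of $\ker(\mathsf R_1\cdots\mathsf R_n)$ into elements of the kernels $\ker\mathsf R_i$.

Given a finite list of resets, put $\mathsf N=\prod_i((1-\theta)\mathrm{Id}+\theta\mathsf R_i)$, and let $\mathsf N_{-i}$ omit the $i$th factor. These maps are invertible and preserve total mass. For small $\theta>0$, the measure $P^*=\mathsf N^{-1}P$ is a law with full support.

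Draw $Z^*\sim P^*$. Give each reset a finite-valued random *key* and a table $L_i$ with one Bernoulli$(\theta)$ entry for each value of the key. The entries are independent of each other and of $Z^*$ and the keys. Obtain $Z$ from $Z^*$ by applying the resets whose tables show 1 at the realized key. Then $Z\sim P$.

The *trace* of a bounded variable $\varphi$ is the signed measure $z\mapsto\mathbb E[\varphi\mathbf 1\{Z=z\}]$. Thus $\mathbb E[\varphi\mid Z]=h$ means that $\varphi$ has trace $hP$. We use three facts.

- The trace of $\varphi(Z^*)$ is $\mathsf N(\varphi P^*)$. Every signed measure is therefore the trace of a function of $Z^*$.
- The entry $L_i(u)$ has no effect unless the key equals $u$. Hence $L_i(u)-\theta$ has trace

$$
\theta(1-\theta)\Pr(\text{key}=u)\,(\mathsf R_i-\mathrm{Id})\,\mathsf N_{-i}\Pr(Z^*\in\cdot\mid\text{key}=u). \tag{A.2}
$$

- The traces of functions of $(X_{A_s},H_s)$ form a linear space $\mathcal T_s$. It contains $P$ and is closed under multiplication by functions of $X_{A_s}$.

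**Lemma A.2.** *Under $R^U$, the law $P$ can be generated in the graph, after appending independent uniform coordinates to the covariates, so that covariates ignore their treatment parents and the following holds. Every function $h$ of $Z$ is the conditional mean of a function of $U$. A function $h_s$ of $Z$ is the conditional mean of a function of $(X_{A_s},H_s)$ whenever*

*(a) $A_s\not\subseteq S_s$, or*

*(b) $A_s\subseteq S_s$ and $\mathbb E[h_s\mid X_{S_s},G\wedge e_s]$ depends only on $X_{A_s}$.*

*Proof.* For each period $s$, list one reset for every $v\notin S_s$, and the reset $G\mapsto G\wedge e_s$ if $e_s<\infty$. All keys equal $Z^*$, which is stored in $U$. A reset of $X_v$ is executed by $X_v$. The reset of $G$ is executed by $D_{e_s}$, which switches on.

By the definitions of $S_s$ and $e_s$, the executing node is reached from a member of $H_s$ along a path whose intermediate nodes are covariates. Generate the table at that member and relay it along the path. Each intermediate covariate recovers the table, adds a fresh uniform bit string modulo 2, and appends the result to its value. All these strings are stored in $U$, so the next node can undo the addition. The appended coordinates are jointly uniform and independent of $Z^*$ and the tables. They preserve overlap and change none of the conditional means below.

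The claim about $U$ is the first fact above. In (A.2), the conditional laws are now arbitrary point masses. So $\mathcal T_s$ contains the kernel of each reset listed for $s$.

In case (a), take $v\in A_s\setminus S_s$. Every measure supported on $\{X_v=x\}$ is $\mathbf 1\{X_v=x\}$ times an element of $\ker\mathsf R_v$. Hence $\mathcal T_s$ contains all signed measures.

In case (b), call the conditional mean $f$. The product of the resets listed for $s$ annihilates $(h_s-f)P$. This measure lies in $\mathcal T_s$ by (A.1), and so does $fP$. ∎

## Appendix B: Proof of Theorem 1

Classes joined by an arrow have intersecting windows. By induction, every $I_K$ is an interval of cohorts. We write $k^+$ for the cohort following $k$.

### B.1 Sufficiency

Let $h$ and $(f_s)$ satisfy (4). We show by induction over the merges that all periods in a class $K$ share one function $f_K$, which depends only on $X_{A_K}$. This holds initially.

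Suppose $K\to K'$. Choose $s'\in K'$, $s\in K$ and $k\in I_s\cap I_{s'}$ with $A_K\subseteq S_{s'}$. We have $A_K\subseteq A_s\subseteq S_s^k$. In particular, no member of $A_K$ descends from $D_k$, so also $A_K\subseteq S_{s'}^k$. Applying (4) to both periods gives

$$
f_K=\mathbb E[h\mid X_{A_K},G\ge k]=\mathbb E[f_{K'}\mid X_{A_K},G\ge k]. \tag{B.1}
$$

Now take a cycle $K_1\to\dots\to K_n\to K_1$, and fix the values of the covariates in $A=\bigcap_iA_{K_i}$. By (B.1), the maximum of $f_{K_i}$ over the other covariates is at most that of $f_{K_{i+1}}$. All these maxima therefore equal one number $m$. By overlap, $f_{K_i}(x)=m$ implies $f_{K_{i+1}}(x')=m$ for every $x'$ that agrees with $x$ on $A_{K_i}$.

Let $x^\circ$ be any vector with the fixed values on $A$. Start at a maximizer of $f_{K_1}$. At step $i$, replace all coordinates outside $A_{K_i}$ by those of $x^\circ$. One round leads to $x^\circ$, and a second round shows $f_{K_i}(x^\circ)=m$ for every $i$. Hence the functions coincide and depend only on $X_A$. This completes the induction.

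Under (ii), the window of the class $K$ of $t$ contains a cohort at most $g$ and a cohort greater than $g$. It thus contains $g$ and $g^+$. By (4), $\mathbb E[(h-f_K)\mathbf 1\{G\ge k\}]=0$ for $k=g$ and $k=g^+$. Subtracting gives $\mathbb E[h-f_t\mid G=g]=0$. Under (i), Proposition 1 now proves identification by any solution of (2).

### B.2 Necessity of Condition (i)

If (i) fails, there is a directed path from some $D_j$ with $g\le j\le t$ to some $X_v$ with $v\in A_t$, whose later nodes are all covariates.

Store in $U$ a uniform cohort and an independent fair sign for each covariate. Treatments follow the stored cohort. Each covariate takes its stored value, except that a node on the path deviates when its predecessor differs from the value stored for it. In that event an intermediate node flips its sign, and $X_v$ takes a fixed value $\eta\in\{-1,1\}$. Let $\alpha=0$ and $\gamma_t=X_v$, and let all other $\gamma_s$ and all treated outcomes be zero.

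No deviation occurs in the observed world, so its distribution does not depend on $\eta$. Withholding treatment from cohort $g$ triggers the deviations. Hence $ATT(g,t)=-\eta$.

### B.3 Necessity of Condition (ii)

It suffices to find $P$, $h$ and $(h_s)$ that meet the conditions of Lemmas A.1 and A.2.

**Period $t$ is not usable.** Let $P$ be uniform, $h=0$, and $h_s=0$ for $s\ne t$. If $A_t\not\subseteq S_t$, take $h_t=\mathbf 1\{G=g\}$. Otherwise $e_t\le t$, and we take

$$
h_t=\mathbf 1\{G<e_t\}+\frac{P(G\ge e_t)}{P(e_t\le G\le t)}\,\mathbf 1\{e_t\le G\le t\}.
$$

This function has conditional mean 1 given $(X,G\wedge e_t)$. In both cases $h_t$ vanishes on $\{G>t\}$ and is positive on $\{G=g\}$, as required.

**Period $t$ is usable.** Its final class $K^*$ contains no period before $g$, so $\min I_{K^*}>g$. Number the final classes $K_1,K_2,\dots$ so that all arrows point forward.

*Step 1: covariates.* For each class $K$ and each $v\in A_K$, give $X_v$ a sign $x_{v,K}$. Give every covariate one additional independent fair sign. If $A_K\neq\varnothing$, put $\chi_K=\prod_{v\in A_K}x_{v,K}$.

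We will specify laws for the $\chi_K$ and draw the signs uniformly given these products. Observing $X_S$ then reveals the $\chi_K$ with $A_K\subseteq S$, and otherwise only independent noise.

*Step 2: the functions $f_K$.* For each cohort $k$, set

$$
\lambda_k=\mathbf 1\{A_{K^*}=\varnothing\ \text{ and }\ k<\min I_{K^*}\}.
$$

Distinct classes with empty cores have disjoint windows, since they would otherwise form a cycle. As windows are intervals, $\lambda_k$ is constant on the window of each such class $K$. Let $f_K$ be that constant. For a class $K_i$ with nonempty core, let $f_{K_i}=N^i\chi_{K_i}$, where $N$ is large. Write $f_s=f_K$ for $s\in K$.

*Step 3: one law for each comparison group.* Call a class $K$ *active* at cohort $k$ if $A_K\ne\varnothing$ and $k\in I_K$. Define a law $Q_k$ of $X$ as follows.

- In their order, the active $f_K$ form a Markov chain that is a martingale with mean $\lambda_k$. Each takes two values, so this determines the transition probabilities.
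- The remaining $\chi_K$ are independent of this chain and of each other, and are fair, with one exception. If $A_{K^*}\ne\varnothing$, the inactive variable $f_{K^*}$ has mean $-1$ under $Q_g$.

Every $Q_k$ tends to the uniform law as $N\to\infty$. Let $h^k$ be the last member of the chain, or $\lambda_k$ if no class is active. We claim that

$$
\mathbb E_{Q_k}[h^k\mid X_{S_s}]=f_s\qquad\text{for usable }s\text{ and }k\in I_s. \tag{B.2}
$$

Let $K$ be the class of $s$. Every other active class revealed by $X_{S_s}$ has an arrow into $K$, and so precedes it. If $A_K\neq\varnothing$, then $K$ itself is active and revealed, and (B.2) follows from the Markov and martingale properties. If $A_K=\varnothing$, then $K$ has an arrow to every active class. As there is no cycle, no active class is revealed, and both sides equal $\lambda_k$.

*Step 4: assembling the cohorts.* Let $G$ be uniform and put $\pi_k=P(G\ge k)$. Define $P$ and $h$ by

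$$
P(\cdot,k)=\pi_kQ_k-\pi_{k^+}Q_{k^+},\qquad (hP)(\cdot,k)=\pi_kh^kQ_k-\pi_{k^+}h^{k^+}Q_{k^+},
$$

omitting the second terms for $k=\infty$. For large $N$, the law $P$ has full support. The law of $X$ given $G\ge k$ is $Q_k$, and $\mathbb E[h\mid X,G\ge k]=h^k$.

Set $h_s=h$ on $\{G>s\}$, and extend it to $\{G\le s\}$ as follows.

- If $s$ is usable, set $h_s=f_s$. Applying (B.2) at $e_s$ and at consecutive cohorts of $I_s$ gives $\mathbb E[h_s\mid X_{S_s},G\wedge e_s]=f_s$.
- If $A_s\not\subseteq S_s$, use any extension.
- Otherwise $e_s\le s$. Set $h_s=0$ except on $\{G=e_s\}$, where we choose it so that $\mathbb E[h_s\mid X,G\ge e_s]=0$.

Lemma A.2 applies to every $h_s$. Finally,

$$
\mathbb E[(h-h_t)\mathbf 1\{G=g\}]=\pi_g\,\mathbb E_{Q_g}[h^g-f_t]-\pi_{g^+}\,\mathbb E_{Q_{g^+}}[h^{g^+}-f_t].
$$

This equals $\pi_g$ if $A_{K^*}\ne\varnothing$, and $\pi_g-\pi_{g^+}\lambda_{g^+}$ otherwise. Both are positive, so Lemma A.1 completes the proof. ∎

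## Appendix C: Proof of Theorem 2

### C.1 Proof of Lemma 1

We construct a deterministic automaton that repeatedly moves the machine's tape from one stack to the other. A pass onto stack 1 reads the tape from left to right, and a pass onto stack 2 from right to left.

**Updating a cell.** A *cell* $c$ is a tape symbol, possibly marked with the head and its state. A *carry* $q$ is a state or "none". For a pass onto stack $i$, define $\Phi_i(q,c)=(c',q')$ as follows.

- If $q$ is a state, mark the cell with the head in state $q$, and let $q'$ be "none".
- If $q$ is "none" and $c$ holds the head, leave $\Phi_i$ undefined if the machine halts there. If the machine moves in the direction of the pass, let $c'$ be the symbol written and $q'$ the new state.
- In all other cases, return $(c,\text{none})$.

**Letters.** A letter other than a bottom is a tuple $(c,q,n,\ell,p)$ with $n,\ell\in\mathbb Z_3$ and $p\in\mathbb Z_3\cup\{\text{end}\}$. The last three entries record the number of the pass, the letter's height, and the height of the letter it copies. A bottom counts as having a blank cell, no carry and $n=\ell=0$.

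Let $a\prec b$ if $b$ is not a bottom, $\ell(b)=\ell(a)+1$, and either $a$ is a bottom or $n(a)=n(b)$. This relation is asymmetric.

**Steps.** The two tops determine a *target* stack.

- If both are bottoms, the target is stack 1.
- If exactly one is a bottom, the target is that stack when the other top has $p=\text{end}$, and the other stack otherwise.
- If neither is a bottom, the target is the stack whose top has $n$ greater by one modulo 3. The automaton stops if the two values are equal.

Let $z$ be the top of the target stack $i$, and let $s$ be the other top. If neither is a bottom and $p(z)=\ell(s)$, pop $s$. Otherwise push onto $z$ the letter with

- $(c,q)=\Phi_i(q(z),c(s))$ and $\ell=\ell(z)+1$;
- $n=n(z)$, or $n=n(s)+1$ if $z$ is a bottom;
- $p=\ell(s)$, or $p=\text{end}$ if $s$ is a bottom.

In the initial configuration, use the machine's initial state in place of $q(z)$. Stop if $\Phi_i$ is undefined.

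Started at $(o_1,o_2)$, the automaton writes the initial head cell. In each later pass it alternately copies and pops until the source shows its bottom. It then appends one blank cell, which absorbs any carry, and reverses direction. Unless it stops, it executes at least one machine step in any two consecutive passes. It therefore stops if and only if the machine halts. If it never stops, the tape grows without bound, and so do both heights in the middle of a pass.

**Rules.** Include $(a,b,y)$ if the automaton pushes $b$ onto $a$ when the tops are $a,y$. Also include it, for every $a\prec b$, if the automaton pops $b$ when the tops are $b,y$. The links are then exactly the steps of the automaton with their direction forgotten. This proves the claim for a machine that does not halt.

Suppose the run stops at a configuration $c^*$. By determinism, the set of configurations whose run reaches $c^*$ is closed under links. It therefore contains the orbit.

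No run has two consecutive pops. Indeed, a pop uncovers either a bottom or a letter with the same $n$ and a different $\ell$. Every configuration in the orbit thus has total height at most one more than that of $c^*$. Hence the orbit is finite. ∎

### C.2 Identification if the Machine Does Not Halt

All periods in Table 1 are usable, and $\{G\ge T\}$ is the whole population. Let $h$ satisfy (4). By period $r$, the function $\mathbb E[h\mid X_a,X_b,X_y,B]$ does not depend on $X_a$. By period $r'$, it does not depend on $B$. Overlap gives (5).

For letters $x,y$ from different alphabets, write $f_{x,y}=\mathbb E[h\mid X_x,X_y]$. Let $\Pi_{ab}$ be the stochastic matrix of $X_b$ given $X_a$. The covariates of $\Sigma_1$ are jointly independent of those of $\Sigma_2$. Hence (5) shows that $f_{a,y}$ is obtained by applying $\Pi_{ab}$ to the $X_b$-argument of $f_{b,y}$.

For a word $w=a_0\cdots a_n$, put $\Pi_w=\Pi_{a_0a_1}\cdots\Pi_{a_{n-1}a_n}$. For a configuration $(w_1,w_2)$ with tops $x,y$, consider the function $(\Pi_{w_1}\otimes\Pi_{w_2})f_{x,y}$. By the previous paragraph it is unchanged along links. It therefore equals $f_{o_1,o_2}$ throughout the orbit.

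By overlap, all entries of the finitely many $\Pi_{ab}$ are at least some $\delta>0$. Any two rows of $\Pi_w$ thus have total variation distance at most $(1-\delta)^{|w|}$. It follows that

$$
\max f_{o_1,o_2}-\min f_{o_1,o_2}\le2\|h\|_\infty\big((1-\delta)^{|w_1|}+(1-\delta)^{|w_2|}\big)
$$

for every configuration in the orbit. By Lemma 1, $f_{o_1,o_2}$ is constant.

Equation (4) for period 0 now gives $\mathbb E[h\mid D=1]=\mathbb E[h\mid D=0]$. For period $T$ it gives $f_T=\mathbb E[h\mid D=0]$. Hence $\mathbb E[h-f_T\mid D=1]=0$, and Proposition 1 proves identification.

### C.3 Non-Identification if the Machine Halts

**Step 1: the law $P$ and the function $h$.** Let $\mathcal P_i$ be the finite set of nonempty prefixes of the words $w_i$ in the orbit. Introduce a sign $\xi_w$ for each such prefix. Let $X_a$ collect the signs of the prefixes ending in $a$, or be an independent fair sign if there are none. In particular, $X_{o_i}=\xi_{o_i}$.

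Write $w^-$ for $w$ without its top. Make the two blocks independent, with densities

$$
p_i=1+\rho\sum_{w\in\mathcal P_i\setminus\{o_i\}}\xi_{w^-}\xi_w
$$

relative to the uniform law. These are positive for small $\rho>0$. Each $X_a$ is uniform. For $a\prec b$, asymmetry shows that $(X_a,X_b)$ has density

$$
p_{ab}=1+\rho\sum_{w\text{ ends in }ab}\xi_{w^-}\xi_w .
$$

For letters $x,y$ from different alphabets, define

$$
F_{x,y}=\sum\rho^{-|w_1|-|w_2|}\,\xi_{w_1}\xi_{w_2},
$$

where the sum runs over the configurations in the orbit whose two tops are $x$ and $y$.

Fix a rule $r=(a,b,y)$ and expand $(p_{ab}-1)F_{b,y}$. If both factors contain the same sign $\xi_w$ of $X_b$, this sign cancels. What remains is the term of the configuration with $b$ removed, with the correct power of $\rho$. The orbit is closed under $r$ in both directions, so these terms sum to $F_{a,y}$. Therefore

$$
p_{ab}F_{b,y}=F_{b,y}+F_{a,y}+E_r, \tag{C.1}
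$$

where each monomial of $E_r$ contains one sign of $X_a$, two distinct signs of $X_b$ and one sign of $X_y$. Define

$$
h=\frac{\sum_{x\in\Sigma_1,\,y\in\Sigma_2}F_{x,y}+\sum_rE_r}{p_1p_2}.
$$

A monomial vanishes when a covariate that it involves is averaged uniformly. Distinct rules involve distinct triples of letters, again by asymmetry. Hence (C.1) gives

$$
\mathbb E[h\mid X_a,X_b,X_y]=F_{b,y},\qquad \mathbb E[h\mid X_{o_1},X_{o_2}]=\xi_{o_1}\xi_{o_2}.
$$

Let $B$ be an independent fair sign, and let $P(D=1\mid X)=\frac12+\frac14\xi_{o_1}\xi_{o_2}$. Then $\mathbb E[h\mid D=1]=\frac12$ and $\mathbb E[h\mid D=0]=-\frac12$.

Set $h_t=h$ for $t<T$ and $h_T=(1-D)h-D/2$. For every period,

$$
\mathbb E[h_t\mid O_t]\ \text{ depends only on the variables in }A_t, \tag{C.2}
$$

and $\mathbb E[h-h_T\mid D=1]=1$. To apply Lemma A.1, it remains to generate $P$ in the graph so that $Z^*$ is a function of $(U_1,U_2)$ and $h_tP\in\mathcal T_t$ for all $t$.

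**Step 2: the unobservables.** Use Section A.2 with one reset $\mathsf R_v$ for each covariate and one for $D$. The table of each reset is the shock $L_v$. The map $\mathsf N$ acts on each variable separately, so the two blocks are also independent under $P^*$.

Let $U_i$ contain the block $X^*_{\Sigma_i}$ and a table $C_i$. This table has one entry for each joint value $x$ of both blocks, drawn from $P^*((B,D)\in\cdot\mid x)$. Let $U_1$ also contain a fair coin $\iota\in\{1,2\}$. All these ingredients are independent. Put

$$
(B^*,D^*)=C_\iota(X^*_{\Sigma_1},X^*_{\Sigma_2}).
$$

Then $Z^*\sim P^*$, and $Z^*$ is a function of $(U_1,U_2)$. The key is $U_i$ for a letter in $\Sigma_i$, and $(U_1,U_2)$ for $B$ and $D$. This respects the graph.

**Step 3: available traces.** We establish three properties.

*(P1) If $W\in\{B,D\}$ lies outside $O_t$, then $\ker\mathsf R_W\subseteq\mathcal T_t$.* The key determines $Z^*$, so the conditional laws in (A.2) are arbitrary point masses.

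*(P2) If a letter $v$ lies outside $O_t$, then $\ker\mathsf R_v\cap\ker(\mathsf R_B\mathsf R_D)\subseteq\mathcal T_t$.* Let $v\in\Sigma_i$ and fix $x$. Take two values of $U_i$ that have block value $x_{\Sigma_i}$ and differ only in the entry $C_i(x)$, with $\iota=1$ if $i=1$. The two conditional laws of $Z^*$ differ by a positive multiple of the difference between two point masses with letter values $x$. Such differences span $\ker(\mathsf R_B\mathsf R_D)$. The map $\mathsf N_{-v}$ sends this kernel onto itself, and $\mathsf R_v-\mathrm{Id}$ sends it onto the stated intersection. Now apply (A.2).

*(P3) If all letters in $O_t$ belong to $A_t$, every signed measure on the two blocks is the marginal of an element of $\mathcal T_t$.* Consider one block first, using only its own covariates in $A_t$ and shocks in $H_t$. By (A.2), the marginal traces on this block include $\ker\mathsf R_v$ for each of its letters outside $A_t$. They also include the block's law times any function of its letters in $A_t$. By (A.1), they include every signed measure on the block. The blocks and their shocks are independent, so products of such functions have product marginals. These span all measures on the two blocks.

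**Step 4: conclusion.** Consider a period $r$. Here $B\in A_r$, so we may multiply the measures in (P2) by indicators of $B$. This yields all of $\ker\mathsf R_v$ for each letter $v$ outside $O_r$. By (P1) for $D$ and (A.1), $\mathcal T_r$ contains every measure with zero marginal on $O_r$. With (C.2), this gives $h_rP\in\mathcal T_r$.

In every other period, $A_t$ consists of letters and $O_t=A_t\cup\{W\}$, where $\{W,W'\}=\{B,D\}$. By (P3), we can subtract from $h_tP$ an element of $\mathcal T_t$ so that the remainder $\nu$ satisfies $\mathsf R_B\mathsf R_D\nu=0$. By (P1), $\nu-\mathsf R_{W'}\nu\in\mathcal T_t$. It remains to treat $\mu=\mathsf R_{W'}\nu$, which lies in $\ker\mathsf R_W$.

Since $H_t$ is independent of $O_t$, every element of $\mathcal T_t$, divided by $P$, has property (C.2). So $\mu/P$ has it too. Its conditional mean given $A_t$ is zero because $\mu\in\ker\mathsf R_W$. Hence $\mu$ has zero marginal on $O_t$. Identity (A.1) splits $\mu$ into elements of $\ker\mathsf R_v\cap\ker\mathsf R_W$ with $v$ outside $O_t$. These lie in $\mathcal T_t$ by (P1) and (P2).

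Thus $h_tP\in\mathcal T_t$ for all $t$, and Lemma A.1 shows that $ATT(T,T)$ is not identified. ∎

### C.4 Proof of Corollary 1

The set of machines that do not halt on the blank tape is not recursively enumerable. By Theorem 2, a decision algorithm or a sound and complete proof system would enumerate it. This proves (a) and (b).

For (c), fix the numbers of values of the letter covariates. Consider the following statement: there are a law with full support and independent blocks, and a function $h$ of the letter covariates satisfying (5), such that $\mathbb E[h\mid X_{o_1},X_{o_2}]$ is not constant. This is a first-order sentence about real numbers, and all such sentences are decidable (Tarski, 1951).

By Section C.2, the statement can hold only if the machine halts. The same section shows that it holds whenever identification fails with these numbers of values. If (c) were false for some computable $F$, halting would be equivalent to the statement holding for some numbers of values at most $F(n)$. Halting would then be decidable, a contradiction. ∎
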